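# What Does SGD Remember after It Reaches Zero Loss? The Seed, the Initialization and a Branching Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers, Stochastic Gradient Descent (SGD) with a small learning rate follows the limiting diffusion of Li, Wang and Arora (2022). That diffusion describes one run. It does not say whether the weights are decided by the initialization or by the random seed. We study this question through two runs that share their seed, and prove a limit theorem for their distance that is valid at every separation and for all time.

As an application, we solve the problem for isotropic noise on $n=\alpha D$ random homogeneous equations of degree $p$ in $D$ normalized parameters. In high dimension, the inner product of the two runs is the generating function of an explicit branching process. This gives a sharp threshold at $\alpha=1/(2p-1)$. Below it, almost any two initializations merge exponentially fast. Above it, SGD is chaotic at arbitrarily small learning rates, and the inner product settles at the extinction probability, the smallest positive root of $q=1-\alpha+\alpha q^{2p-1}$. We also determine the top Lyapunov exponent and the effect of resampling part of the seed.

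## 1 Introduction

A trained model depends on two random inputs: the initialization, and the seed that generates the noise during training. We consider SGD in the form

$$x_{k+1}=x_k-\eta\big(\nabla L(x_k)+\delta\, g_{\xi_k}(x_k)\big),\tag{1}$$

where $\eta$ is the learning rate, $\delta$ is the noise amplitude, the $\xi_k$ are independent and uniform on a finite set, and $\mathbb E_\xi g_\xi\equiv0$. We call $(\xi_k)_{k\ge0}$ the *seed*.

When the minimizers of $L$ form a manifold $\Gamma$, training has two phases. For $O(\eta^{-1})$ steps SGD follows gradient flow, so the initialization decides where it lands on $\Gamma$. Li, Wang and Arora (2022), hereafter LWA, showed that over $\Theta(\eta^{-2})$ steps it then diffuses along $\Gamma$. If this diffusion mixes, the *law* of the weights forgets the initialization. The weights themselves need not. We therefore ask:

> Once the seed is fixed, how much of the final point still depends on the initialization, and how does this change with overparametrization?

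### 1.1 Intuitive explanation of the threshold

Suppose that the noise is isotropic and that two runs sit at $x,x'\in\Gamma$. They receive the same kick, and each keeps the part tangent to $\Gamma$. Let $P_x$ be the tangent projection and $b$ the drift of the limiting diffusion. Then $|x-x'|^2$ has drift

$$2\langle x-x',b(x)-b(x')\rangle+\|P_x-P_{x'}\|_F^2.\tag{2}$$

Let $\Gamma$ be cut out of the unit sphere by $n$ random homogeneous equations of degree $p$. The drift that keeps a run on the sphere points inward, and makes the first term about $-(D-n)|x-x'|^2$. The equations twist the tangent spaces, and for nearby points make the second term about $(2p-2)n|x-x'|^2$. The two effects balance at $D=(2p-1)n$.

### 1.2 Our Approach: Controlling All Separations at Once

Three obstacles separate this calculation from a proof.

First, convergence in law on bounded time intervals says nothing about runs that are exponentially close. We instead expand the logarithm of the distance between the projected runs, with an error that does not depend on that distance.

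Second, the trajectories depend on the data, so (2) must be evaluated at all pairs of points. We use concentration at speed $D^2$, which survives a union bound over the sphere, and reach small separations by interpolation.

Third, these estimates degrade where $\Gamma$ is nearly singular. We construct a barrier function showing that the noise repels SGD from such points.

The **main contributions** are as follows.

1. In Section 4, we reduce the long-time behavior of two runs at a fixed small learning rate to pointwise inequalities on $\Gamma\times\Gamma$ (Theorem 4.2). The noise covariance is arbitrary.
2. In Section 5, we specialize to isotropic noise and label noise, and show that the covariance alone does not answer our question.
3. In Section 6, we solve the two-run dynamics for random homogeneous equations (Theorem 6.1). The result gives the whole trajectory of the inner product, on both sides of the threshold and from almost every pair of initializations.

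## 2 Related Works

**SGD near a Manifold of Minimizers.** Projecting by the limit map of gradient flow is due to Katzenberger (1991). LWA applied it to SGD and computed the drift, and Shalova et al. (2024) extended it to other forms of noise injection. These results concern one run over a bounded interval of slow time. Gess et al. (2024) approximate several runs with a common seed, for $O(\eta^{-1})$ steps.

**Synchronization by Noise.** Flandoli et al. (2017) give general criteria for trajectories with common noise to merge. The closest result for a manifold of minimizers is by Gess and Tsatsoulis (2022), who prove a negative Lyapunov exponent and synchronization for reaction–diffusion systems whose minima form round spheres. Engel and Shalova (2026) study common noise given by a random quadratic form on a sphere.

The link between the extrinsic curvature of a submanifold and the exponents of projected Brownian noise is classical (Elworthy, 1988). So is the fact that isotropic Brownian flows can be stable or unstable (Le Jan, 1985; Baxendale and Harris, 1986; Raimond, 1999). For isotropic flows, symmetry makes the distance a Markov process. Our manifold has no such symmetry, and a closed equation appears only in high dimension.

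**Sensitivity of Training and Random Equations.** Frankle et al. (2020) and Kwok et al. (2025) compare pairs of training runs empirically. Our model is the homogeneous case of the Gaussian equations model of Montanari and Subag (2023). Its solution set is studied by Subag (2023) and Kent-Dobias (2024). Montanari and Subag numerically observe a gradual rise in the sensitivity of SGD during the descent *to* zero loss. Our threshold concerns the phase after it.

Tracking the overlap of two copies is a standard device in physics. See Heerema and Ritort (1998) for glassy dynamics and Mignacco and Urbani (2021) for SGD, both nonrigorous. Using uniform bounds on a random landscape to handle arbitrary starting points is in the spirit of Ben Arous et al. (2020). To our knowledge, the threshold, the overlap equation and its branching representation are new.

## 3 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The pseudoinverse of $A$ is $A^\dagger$. For a map $F$ and a matrix $X$, we put $\partial^2F[X]=\sum_{ij}X_{ij}\partial_{ij}F$.

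Two runs have *$\rho$-correlated seeds* if, independently at each step, the second uses the same $\xi_k$ as the first with probability $\rho$ and a fresh draw otherwise. We take $\rho\in[0,1]$ rational, so that the pair is again an iteration of the form (1). A *shared seed* means $\rho=1$.

### 3.1 Manifold of local minimizers

**Assumption 3.1.** The loss $L$ and the fields $g_\xi$ are smooth on an open subset of $\mathbb R^D$. This set contains a compact smooth manifold $\Gamma$ of local minimizers, without boundary and of dimension $m\ge1$, on which $\nabla^2L$ has rank $D-m$.

Let $U$ be the set of points whose gradient flow converges to a point of $\Gamma$, and let $\Phi:U\to\Gamma$ be the limit. Then $U$ is an open neighborhood of $\Gamma$ and $\Phi$ is smooth (Falconer, 1983). By LWA (Lemmas 4.3 and C.2), $\partial\Phi\nabla L=0$ on $U$, and $\partial\Phi(x)=P_x$ on $\Gamma$.

Since $\Phi$ is invariant under the flow, it is a submersion on all of $U$. Hence $\Phi(x)\ne\Phi(x')$ for almost every pair in $U\times U$.

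## 4 Limiting Two-Point Motion of SGD

Section 4.1 recalls the limiting diffusion, Section 4.2 computes the rate at which two runs separate, and Section 4.3 transfers this rate to SGD.

### 4.1 Recap of the Limiting Diffusion

For $x\in\Gamma$, define

$$s_\xi(x)=P_xg_\xi(x),\qquad b(x)=\tfrac12\mathbb E\,\partial^2\Phi(x)[g_\xi,g_\xi],\qquad \mathcal Ah=\partial h[b]+\tfrac12\mathbb E\,\partial^2h[s_\xi,s_\xi].$$

For a function of two points, define

$$\mathcal A^\rho h=\mathcal A_xh+\mathcal A_{x'}h+\rho\,\mathbb E\,\partial_x\partial_{x'}h[s_\xi(x),s_\xi(x')].$$

**Theorem 4.1** (LWA, Theorems 4.6 and B.9, applied to the loss $L(x)+L(x')$)**.** *Under Assumption 3.1, consider runs from $x_0,x_0'\in U$ with $\rho$-correlated seeds. Let $(X_t,X_t')$ be the diffusion on $\Gamma\times\Gamma$ with generator $\mathcal A^\rho$, started at $(\Phi(x_0),\Phi(x_0'))$. For each $t>0$, the pair of iterates at step $\lfloor t/(\eta\delta)^2\rfloor$ converges in law to $(X_t,X_t')$ as $\eta\to0$.*

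LWA write the tangent noise through the square root of its covariance. This preserves the law of one run, but discards the last term of $\mathcal A^\rho$.

### 4.2 Closed-Form Expression of the Separation Rate

For distinct $x,x'\in\Gamma$, put $r=x-x'$ and $\lambda(x,x')=\mathcal A^1\log|r|^2$. Differentiating gives

$$\lambda(x,x')=\frac{2\langle r,b(x)-b(x')\rangle+\mathbb E|s_\xi(x)-s_\xi(x')|^2}{|r|^2}-\frac{2\,\mathbb E\langle r,s_\xi(x)-s_\xi(x')\rangle^2}{|r|^4}.\tag{3}$$

We write $\lambda(x;v)$ for the limit as $x'\to x$ along a curve in $\Gamma$ with tangent $v\ne0$.

### 4.3 Main Result

The next theorem holds over an infinite horizon. The function $h$ is a corrector that we are free to choose.

**Theorem 4.2.** *Under Assumption 3.1, there is $\delta_0>0$ with the following property. Fix $\delta\in(0,\delta_0]$, a function $h$ smooth near $\Gamma\times\Gamma$, and $x_0,x_0'\in U$ with $\Phi(x_0)\neq\Phi(x_0')$. Run SGD from both points with a shared seed, and write $\bar x_k=\Phi(x_k)$ and $\bar x'_k=\Phi(x'_k)$. There is $C$ such that the following hold with probability tending to one as $\eta\to0$.*

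*(i) From some step $k_0$ on, $\bar x_k$ and $\bar x_k'$ are defined and distinct, and the iterates are bounded. Moreover,*

$$\limsup_{k\to\infty}\frac1k\sum_{j=k_0}^{k-1}\big(|x_j-\bar x_j|^2+|x_j'-\bar x_j'|^2\big)\le C\eta,$$

$$\limsup_{k\to\infty}\bigg|\frac{\log|x_k-x_k'|^2}{k\eta^2\delta^2}-\frac1k\sum_{j=k_0}^{k-1}(\lambda+\mathcal A^1h)(\bar x_j,\bar x_j')\bigg|\le C\sqrt\eta .$$

*(ii) Every limit point of $(k\eta^2\delta^2)^{-1}\log\|\partial x_k/\partial x_0\|^2$ lies in $[\lambda_--C\sqrt\eta,\ \lambda_++C\sqrt\eta]$. Here $\lambda_-$ and $\lambda_+$ are the minimum and maximum of $\lambda(x;v)+\mathcal A^1h(x,x)$ over the unit tangent bundle of $\Gamma$.*

The proof is in Appendix A. The condition $\delta\le\delta_0$ serves only to prevent rare excursions away from $\Gamma$. In the limiting diffusion, $\delta$ merely rescales time.

## 5 Implications and Examples

**Type I: Isotropic Noise.** We call the noise *isotropic* if each $g_\xi$ equals a constant vector $\zeta_\xi$ on $\Gamma$, with $\mathbb E\zeta_\xi\zeta_\xi^\top=I$. An example is $\zeta_\xi$ uniform on $\{\pm1\}^D$. Any smooth noise that vanishes on $\Gamma$, such as minibatch noise at interpolation, may be included in $g_\xi$.

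**Corollary 5.1.** *For isotropic noise,*

$$\lambda(x,x')=\frac{2\langle r,b(x)-b(x')\rangle+\|P_x-P_{x'}\|_F^2}{|r|^2}-\frac{2|(P_x-P_{x'})r|^2}{|r|^4}.\tag{4}$$

*If $L=\frac12|F|^2$, with $F=0$ and $\partial F$ of full row rank on $\Gamma$, then*

$$2b=-(\partial F)^\dagger\partial^2F[P]-P\sum_i\nabla^2F_i\,(\partial F)^\dagger e_i.\tag{5}$$

The proof is in Appendix B. For $L=\frac12(|x|-1)^2$, it gives $\lambda\equiv-m$, so runs on a round sphere merge.

Now take this loss with $D=2$, and replace $\zeta_\xi$ by its rotation through the polar angle of $x$. The covariance, and hence the limiting diffusion of one run, is unchanged. But SGD now commutes with rotations, so two runs started on the circle keep their angle forever.

**Type II: Label Noise.** Label noise is normal to $\Gamma$, so $s_\xi=0$ and $\mathcal A^\rho$ does not depend on $\rho$. On the scale of $\eta^{-2}$ steps, the initialization decides everything.

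## 6 Provable Threshold for Forgetting the Initialization

**Setting.** Fix an integer $p\ge2$ and $\alpha\in(0,1)$, and let $D\to\infty$ with $n/D\to\alpha$. The data $z_1,\dots,z_n\in(\mathbb R^D)^{\otimes p}$ have independent standard Gaussian entries. The model and the weight-normalized loss are

$$f_i(x)=D^{-1/2}\langle z_i,x^{\otimes p}\rangle,\qquad L(x)=\tfrac12\big|f(x/|x|)-y\big|^2+\tfrac12(|x|-1)^2.$$

The labels $y\in\mathbb R^n$ are deterministic, with $|y|\to0$. A typical unit vector has $|f(x)|\approx\sqrt\alpha$, so the labels are small compared with the initial outputs.

Let $S$ be the unit sphere, $\Gamma=\{x\in S:f(x)=y\}$ and $m=D-1-n$. We call $q=\langle x,x'\rangle$ the *overlap*. For $x,x'\in S$, the predictions on a fresh input have correlation $q^p$.

The answer is expressed through a branching process started from one individual. Each individual dies at rate $1-\alpha$ and leaves $(2p-2)j$ children with probability $(1-\alpha)\alpha^j$, for $j\ge0$. The offspring generating function is

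$$G(q)=\frac{1-\alpha}{1-\alpha q^{2p-2}}.$$

Let $Z_t$ and $N_t$ count the living and the dead at time $t$. Then $\mathbb EZ_t=e^{\mu t}$, where

$$\mu=(2p-1)\alpha-1.$$

The extinction probability $q_*$ is the smallest positive root of $q=1-\alpha+\alpha q^{2p-1}$. It is less than one exactly when $\alpha>1/(2p-1)$.

**Theorem 6.1.** *Fix $\varepsilon,T>0$. With probability tending to one over the data, Assumption 3.1 holds for $L$ and $\Gamma$, the set $U$ has full Lebesgue measure, and SGD with isotropic noise satisfies the following for all $x_0,x_0'\in U$.*

*(a) **Overlap.** Let $\delta>0$, let the seeds be $\rho$-correlated, and put $q_0=\langle\Phi(x_0),\Phi(x_0')\rangle$. For $0<t\le T$ and $k=\lfloor t/(D\eta^2\delta^2)\rfloor$,*

$$\limsup_{\eta\to0}\ \mathbb P\Big(\big|\langle x_k,x_k'\rangle-\mathbb E\big[q_0^{Z_t}\rho^{N_t}\big]\big|>\varepsilon\Big)\le\varepsilon .$$

*Now let the seed be shared, $\delta\le\delta_0$ and $\Phi(x_0)\ne\Phi(x_0')$. With probability tending to one as $\eta\to0$:*

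*(b) **Lyapunov exponent.** Every limit point of $(kD\eta^2\delta^2)^{-1}\log\|\partial x_k/\partial x_0\|^2$ as $k\to\infty$ is within $\varepsilon$ of $\mu$.*

*(c) **Synchronization.** If $\alpha<1/(2p-1)$, then $x_k-x_k'\to0$ exponentially fast. Every limit point of $(kD\eta^2\delta^2)^{-1}\log|x_k-x_k'|^2$ is within $\varepsilon$ of $\mu$.*

*(d) **Chaos.** If $\alpha>1/(2p-1)$, then*

$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\big(\langle x_j,x_j'\rangle-q_*\big)^2\le\varepsilon .$$

Here $\delta_0$ comes from Theorem 4.2. Both $\delta_0$ and the required smallness of $\eta$ may depend on $D$ and the data. We use the convention $0^0=1$.

For quadratic equations the threshold is three parameters per equation. With fewer parameters, $q_*=\sqrt{1/\alpha-3/4}-1/2$. Note that $q_*>1-\alpha$ for every $p$, so the seed keeps part of its influence even in the chaotic phase.

Part (a) also measures sensitivity to the seed. Start both runs at the same point and resample a fraction $1-\rho>0$ of the steps. As $t\to\infty$, the limiting overlap tends to $\mathbb E[\rho^{N_\infty}]$. Below the threshold, this tends to $1$ as $\rho\to1$. Above it, this is at most $q_*$, however small the resampled fraction.

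The proof of Theorem 6.1 has four steps, all carried out in Appendix C.

1. Check that the framework applies from almost every initialization (Lemma 6.2).
2. Express the two-point generator through the overlap, up to an error that grows near singular points (Lemma 6.3).
3. Absorb this error into a barrier function (Lemma 6.4).
4. Apply Theorems 4.1 and 4.2.

In this section and in Appendix C, the constants $c,C>0$ depend only on $p$ and $\alpha$. All $o(\cdot)$ terms are deterministic and uniform in the points involved. "W.h.p." refers to the data as $D\to\infty$.

### 6.1 The Two-Point Generator Is Governed by the Overlap

For $x\in S$, let $\Pi_x=I-xx^\top$ and $J_x=\partial f(x)\Pi_x$. Let $\sigma(x)$ be the smallest of the $n$ singular values of $J_x$. We first record an auxiliary fact.

**Lemma 6.2.** *W.h.p., $\Gamma$ is nonempty, $\sigma>0$ on $\Gamma$, Assumption 3.1 holds, and $U$ has full measure.*

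Define

$$\Lambda(q)=(1-\alpha)\frac{q-G(q)}{1-q}=(1-\alpha)\,\frac{\alpha(1+q+\dots+q^{2p-2})-1}{1-\alpha q^{2p-2}},\tag{6}$$

so that $\Lambda(1)=\mu$.

**Lemma 6.3.** *W.h.p., for all $x,x'\in\Gamma$ and all $\rho$, with $q=\langle x,x'\rangle$ and $\kappa=\sigma(x)^{-1}+\sigma(x')^{-1}$,*

$$\big|\mathcal A^\rho q-D(1-\alpha)(\rho G(q)-q)\big|\le o(D)\,\kappa,\tag{7}$$

$$|\lambda(x,x')-D\Lambda(q)|\le o(D)\,\kappa^2\qquad(x\ne x').\tag{8}$$

### 6.2 Noise Repels SGD from Nearly Singular Points

We have no dimension-free lower bound for $\sigma$ on $\Gamma$. The next lemma replaces such a bound.

**Lemma 6.4.** *W.h.p., there are functions $B_0,B_1$, smooth near $\Gamma$, such that on $\Gamma$ we have $|B_0|\le C$ and*

$$\mathcal AB_\beta\ge D\big(\sigma^{-1-\beta}-C\big),\qquad\beta\in\{0,1\}.$$

## 7 Conclusion and Future Work

For random homogeneous equations, overparametrization decides whether the seed erases the initialization. One branching process describes both regimes. Its generating function is the overlap, its growth rate gives the Lyapunov exponent, and its extinction probability is the long-run agreement between two runs.

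The exact solution uses Gaussian data, homogeneity, small labels and isotropic noise, and it takes $\eta\to0$ before $D\to\infty$. We have not treated labels comparable to the outputs, where the drift acquires a second term of order $D$. It would also be useful to quantify $\eta$ and $\delta_0$, and to find the corresponding threshold for two-layer networks.

## A Proof of Theorem 4.2

Constants in this appendix may depend on $L$ and the noise fields. Write $[F]=F(x)-F(x')$, $\bar x=\Phi(x)$ and $\nu(x)=x-\bar x$. A subscript $+$ denotes the value after one step.

**Step 1: Coordinates near $\Gamma$.** Let $K\subset U$ be the closed $r_0$-neighborhood of $\Gamma$, with $r_0$ small. For $F$ smooth on $U$, the matrix

$$M_F(x)=\int_0^1\partial F(\bar x+s\nu(x))\,ds$$

is smooth near $K$, and $F(x)-F(\bar x)=M_F(x)\nu(x)$. If $F$ vanishes on $\Gamma$, it follows that for $x,x'\in K$,

$$|F(x)|\le C|\nu(x)|,\qquad |[F]|\le C\big(|[\nu]|+|\nu(x')|\,|x-x'|\big).\tag{9}$$

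Since $M_\Phi\nu=0$, we have $\nabla L=M\nu$ with $M=M_{\nabla L}+M_\Phi$. On $\Gamma$, the matrix $M=\nabla^2L+P$ is positive definite. Shrinking $r_0$ gives $\langle v,Mv\rangle\ge c|v|^2$ on $K$.

**Step 2: An invariant region.** For a constant $C_1\ge1$ chosen below, put

$$d=|[\Phi]|,\qquad \omega=|[\nu]|/d,\qquad W=\omega^2+C_1\big(|\nu(x)|^2+|\nu(x')|^2\big).$$

Let $w_0=\min(1/4,r_0^2)$ and $\mathcal R=\{(x,x')\in U^2:d>0,\ W\le w_0\}$. On $\mathcal R$, both points lie in $K$ and $d/2\le|x-x'|\le3d/2$.

Taylor's formula and $\partial\Phi\nabla L=0$ give

$$\Phi(x_+)=\Phi(x)-\eta\delta\,\partial\Phi\,g_\xi+\tfrac{\eta^2}2\partial^2\Phi[\nabla L+\delta g_\xi,\nabla L+\delta g_\xi]+\eta^3R(x).\tag{10}$$

The remainder $R$ is bounded and Lipschitz on $K$, uniformly in $\xi$, in $\delta\le1$ and in small $\eta$. Therefore, on $\mathcal R$,

$$[\Phi]_+=[\Phi]-\eta\delta[\partial\Phi g_\xi]+O(\eta^2d),$$

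$$[\nu]_+=[\nu]-\eta[M\nu]-\eta\delta[(I-\partial\Phi)g_\xi]+O(\eta^2d).$$

Every bracket here is $O(d)$, so $d_+>0$ for small $\eta$. From $[M\nu]=M(x)[\nu]+[M]\nu(x')$ we get

$$d^{-2}\langle[\nu],[M\nu]\rangle\ge c\omega^2-C\omega|\nu(x')|\ge\tfrac c2\omega^2-C'|\nu(x')|^2.$$

Similarly, $\nu_+=\nu-\eta M\nu-\eta\delta(I-\partial\Phi)g_\xi+O(\eta^2)$, and $\langle\nu,M\nu\rangle\ge c|\nu|^2$. Expand $W_+$ to first order in $\eta$, and choose $C_1$ large enough to absorb the $C'$ term. With new constants,

$$W_+\le(1-c\eta)W+\eta\delta\,\ell_\xi+C\eta^2,\qquad \mathbb E\ell_\xi=0,\quad|\ell_\xi|\le C.\tag{11}$$

Thus $\mathcal R$ is invariant whenever $\eta$ is small and $C(\delta+\eta)\le cw_0$. Take $\delta_0=\min(1,cw_0/(2C))$.

As $t\to\infty$, the two gradient flows converge to distinct points of $\Gamma$, where $W=0$. At a large fixed time $t$ they therefore lie in the interior of $\mathcal R$. SGD tracks gradient flow in probability for the first $k_0=\lceil t/\eta\rceil$ steps. So, with probability tending to one, the pair is in $\mathcal R$ at step $k_0$ and stays there.

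On this event, sum (11) and apply the strong law for bounded martingale differences. Almost surely,

$$\limsup_{k\to\infty}\frac1k\sum_{j=k_0}^{k-1}W_j\le C\eta.\tag{12}$$

This proves the first estimate in (i).

**Step 3: The logarithm of the distance.** Constants may now depend on $\delta$ and $h$. Rewrite (10) as

$$\Phi(x_+)-\bar x=-\eta\delta s_\xi(\bar x)+\tfrac12\eta^2\delta^2\,\partial^2\Phi(\bar x)[g_\xi(\bar x),g_\xi(\bar x)]+\eta F_{1,\xi}(x)+\eta^2F_{2,\xi}(x)+\eta^3R(x).$$

The $F_{i,\xi}$ are smooth and vanish on $\Gamma$, and $\mathbb EF_{1,\xi}=0$. By (9), we have $|F_{i,\xi}|\le C\sqrt W$ and $|[F_{i,\xi}]|\le Cd\sqrt W$ on $\mathcal R$.

Let $\Psi=\log d^2+h(\bar x,\bar x')$. The increment of $\log d^2$ equals $\log|e+\Delta|^2$, where $e=[\Phi]/d$ is a unit vector and $\Delta=([\Phi]_+-[\Phi])/d=O(\eta)$. A second-order expansion is therefore uniform in $d$. Expanding $h$ in the same way gives

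$$\mathbb E[\Psi_+-\Psi\mid x,x']=\eta^2\delta^2(\lambda+\mathcal A^1h)(\bar x,\bar x')+O(\eta^2\sqrt W+\eta^3),\qquad|\Psi_+-\Psi|\le C\eta.\tag{13}$$

Sum (13) and use the strong law again. By (12) and Cauchy–Schwarz, the long-run average of $\sqrt{W_j}$ is at most $C\sqrt\eta$. Since $\Psi-\log|x-x'|^2$ is bounded on $\mathcal R$, this proves (i).

**Step 4: The Jacobian.** Put $x'=x-\tau v$ in (11) and (13), and let $\tau\to0$. We obtain the same estimates for a point and a vector transported by the derivative of SGD. Now $[F]$ means $\partial F(x)v$, and $\lambda$ becomes $\lambda(\bar x;\partial\Phi(x)v)$. Steps 2 and 3 then give the bounds in (ii) for the growth of any vector with $W<w_0$ at step $k_0$.

If $t$ is large enough, these vectors form a nonempty open set, since they include the nonzero vectors of $T_{\bar x_{k_0}}\Gamma$. Hence they contain a basis. With probability tending to one, the first $k_0$ iterates stay in a fixed compact subset of $U$, so $\partial x_{k_0}/\partial x_0$ is invertible for small $\eta$. Up to factors independent of $k$, the norm $\|\partial x_k/\partial x_0\|$ is then the largest length of a transported basis vector. This proves (ii). ∎

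## B Proof of Corollary 5.1

Formula (4) is (3) with $s_\xi=P\zeta_\xi$. For (5), let $H=\nabla^2L=(\partial F)^\top\partial F$ on $\Gamma$. Lemma 4.5 of LWA, with identity covariance, states that

$$2b=-H^\dagger\,\partial^2(\nabla L)[P]-P\,\partial^2(\nabla L)\big[\tfrac12H^\dagger\big].$$

On $\Gamma$, for symmetric $X$,

$$\partial^2(\nabla L)[X]=(\partial F)^\top\partial^2F[X]+2\sum_i\nabla^2F_i\,X(\partial F)^\top e_i.$$

Substitute this, and use $P(\partial F)^\top=0$ and $H^\dagger(\partial F)^\top=(\partial F)^\dagger$. ∎

## C Proof of Results in Section 6

### C.1 Proof of Theorem 6.1

We work on the event where Lemmas 6.2–6.4 hold.

**(a)** Conditioning on the first death shows that $Q(t)=\mathbb E[q_0^{Z_t}\rho^{N_t}]$ solves

$$\dot Q=V(Q):=(1-\alpha)(\rho G(Q)-Q),\qquad Q(0)=q_0.$$

The function $V$ is Lipschitz on $[-1,1]$. Let $q_t=\langle X_{t/D},X'_{t/D}\rangle$ for the diffusion in Theorem 4.1. By (7),

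$$\Big|q_t-q_0-\int_0^tV(q_s)\,ds-\mathcal M_t\Big|\le o(1)\int_0^t\kappa(X_{s/D},X'_{s/D})\,ds,$$

where $\mathcal M$ is a martingale with quadratic variation at most $4t/D$. Dynkin's formula for $B_0$ gives

$$\mathbb E\int_0^T\sigma(X_{s/D})^{-1}ds\le C(1+T)$$

from any starting point, and likewise for $X'$. Doob's inequality and Gronwall's lemma yield $\mathbb E\sup_{t\le T}|q_t-Q(t)|=o(1)$. Theorem 4.1 and Markov's inequality now prove (a).

**(b)** Let $B(x,x')=B_1(x)+B_1(x')$. Lemma 6.4 gives $\mathcal A^1B\ge D(\kappa^2/2-C)$. By (8), there is a sequence $\epsilon_D\to0$ such that

$$\lambda+\epsilon_D\mathcal A^1B\ge D\Lambda(q)-o(D),\qquad\lambda-\epsilon_D\mathcal A^1B\le D\Lambda(q)+o(D)\tag{14}$$

at all pairs of distinct points. Let $x'\to x$, and apply Theorem 4.2(ii) with $h=\pm\epsilon_DB$.

**(c)** The polynomial $1+q+\dots+q^{2p-2}$ is at most $1$ on $[-1,0]$. On $[0,1]$ it increases from $1$ to $2p-1$, with derivative at least $1$. If $\alpha<1/(2p-1)$, then (6) gives $\max_{[-1,1]}\Lambda<0$.

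Theorem 4.2(i) and the upper bound in (14) give exponential convergence. Thus $\langle\bar x_j,\bar x_j'\rangle\to1$, and the two bounds in (14) identify the rate as $\Lambda(1)$, up to $\varepsilon$.

**(d)** The same facts show that $q_*$ is the only zero of $\Lambda$ in $[-1,1]$, that it is simple, and that $\Lambda(q)(q-q_*)\ge c(q-q_*)^2$. For $\rho=1$ we have $V(q)=-(1-q)\Lambda(q)$. Also $\kappa\ge c$, since $\|J_x\|\le C$ (Section C.3). Hence (7) and (8) give

$$\lambda+\frac{\mathcal A^1q}{1-q_*}\ge D\Lambda(q)\frac{q-q_*}{1-q_*}-o(D)\kappa^2.$$

With $h=q/(1-q_*)+\epsilon_D'B$ and a suitable $\epsilon_D'\to0$, we obtain

$$\lambda+\mathcal A^1h\ge cD(q-q_*)^2-o(D).$$

The iterates are bounded, so $\limsup_k k^{-1}\log|x_k-x_k'|^2\le0$. By Theorem 4.2(i), the long-run average of $(\langle\bar x_j,\bar x_j'\rangle-q_*)^2$ is at most $o(1)$ plus a term that vanishes as $\eta\to0$. The first estimate of Theorem 4.2(i) removes the bars. ∎

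### C.2 Kernels of Correlated Gaussian Matrices

The function $G$ comes from the following computation.

**Lemma C.1.** *Let $(\gamma_j,\gamma_j')_{j\le n}$ be independent, jointly Gaussian pairs of standard vectors in $\mathbb R^N$, with $\mathbb E\gamma_j\gamma_j'^\top=\tau I$ and $n/N\to\alpha$. Let $Q_j$ and $Q_j'$ project onto the orthogonal complements of the first $j$ vectors of each family. Then, uniformly in $\tau\in[-1,1]$,*

$$\frac1N\operatorname{tr}(Q_nQ_n')\longrightarrow\frac{(1-\alpha)^2}{1-\alpha\tau^2}\qquad\text{in }L^1.$$

*Proof.* Put $Y_j=\operatorname{tr}(Q_jQ_j')$ and $l=N-j$, so that $0\le Y_j\le l$ and $l\ge cN$. Write $\gamma,\gamma'$ for the next pair, and let $u,u'$ be the unit vectors along $Q_j\gamma$ and $Q_j'\gamma'$. Then $Q_{j+1}=Q_j-uu^\top$, and likewise for $Q'_{j+1}$. Hence

$$Y_{j+1}-Y_j=-u^\top Q_j'u-u'^\top Q_ju'+\langle u,u'\rangle^2.$$

Given the past, the forms $|Q_j\gamma|^2$, $\gamma^\top Q_jQ_j'Q_j\gamma$ and $\gamma^\top Q_jQ_j'\gamma'$ have means $l$, $Y_j$ and $\tau Y_j$, and variances $O(N)$. The same holds with the families exchanged.

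The quantities $u^\top Q_j'u$, $u'^\top Q_ju'$ and $\langle u,u'\rangle$ are bounded by one. Replacing their denominators by $l$ therefore costs $O(N^{-1/2})$ in $L^1$. Thus

$$Y_{j+1}-Y_j=-2Y_j/l+\tau^2Y_j^2/l^2+O_{L^1}(N^{-1/2}).$$

So $Y_j/N$ is a perturbed Euler scheme, with step $1/N$, for

$$\dot Y=-\frac{2Y}{1-t}+\frac{\tau^2Y^2}{(1-t)^2},\qquad Y(0)=1.$$

The solution is $(1-t)^2/(1-\tau^2t)$. The discrete Gronwall inequality finishes the proof. ∎

### C.3 Uniform Estimates on the Sphere

For every $x\in S$, let $P_x=\Pi_x-J_x^\dagger J_x$, the projection onto $x^\perp\cap\ker J_x$. For $u\in\mathbb R^n$, $X\in\mathbb R^{D\times D}$ and $Y\in\mathbb R^{D\times n}$, define

$$A_x^u=\Pi_x\nabla^2\langle u,f\rangle(x)\Pi_x,\qquad a_x(X)=\big(\operatorname{tr}A_x^{e_i}X\big)_{i\le n},\qquad w_x(Y)=\sum_iA_x^{e_i}Ye_i.$$

For fixed $x$, rotating $x$ to a coordinate vector shows the following.

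- On $x^\perp$, the matrix $J_x$ has independent $N(0,p/D)$ entries.
- The $A_x^{e_i}$ are independent of each other and of $J_x$.
- For symmetric $X$ supported on $x^\perp$, we have $\operatorname{tr}A_x^{e_i}X\sim N(0,\,2p(p-1)\|X\|_F^2/D)$.

**Bounded derivatives.** Call a family of vectors or matrices on $S$ *tame* if it and its first three derivatives along unit-speed great circles have operator norm at most $C$. A union bound over nets of mesh $1/(2p+2)$ shows that w.h.p.

$$\sup_{|u|=|v_1|=\dots=|v_p|=1}D^{-1/2}\sum_iu_i\langle z_i,v_1\otimes\dots\otimes v_p\rangle\le C.$$

On this event, all derivatives of $f$ on the unit ball have norm at most $C$. So $J_x$ and $A_x^u$, for $|u|=1$, are tame. Checking on rank-one matrices gives

$$|a_x(X)|\le C\|X\|_*,\qquad|w_x(Y)|\le C\|Y\|_*,\tag{15}$$

and the same bounds hold for the first three derivatives in $x$.

**Few small singular values.** Fix an integer $j_0>2/(1-\alpha)$. We claim that for a small constant $\theta>0$, w.h.p. every $J_x$ has fewer than $j_0$ singular values in $[0,2\theta]$.

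Otherwise $\|J_x^\top V\|\le2\theta$ for some $x$ and some $V\in\mathbb R^{n\times j_0}$ with orthonormal columns. Take $\theta$-nets for $x$ and for $V$, the latter in operator norm. There are at most $(3/\theta)^{D+nj_0}$ net pairs. By tameness, one of them satisfies $\|J_x^\top V\|_F\le C\theta\sqrt{j_0}$.

For a fixed pair, $J_x^\top V$ has $(D-1)j_0$ independent $N(0,p/D)$ coordinates, so this has probability at most $(C\theta)^{(D-1)j_0}$. For large $D$, the union bound is at most $(C'\theta)^D$. This proves the claim.

**Regularization.** Let $C_0$ be the constant bounding $\|J_x\|$. Fix $\chi\in C_c^\infty((0,\infty))$ with $0\le t\chi(t)\le1$ everywhere and $t\chi(t)=1$ on $[\theta^2,C_0^2]$. Put

$$\hat J_x=J_x^\top\chi(J_xJ_x^\top),\qquad\hat P_x=\Pi_x-\hat J_xJ_x,\qquad\hat a_x=a_x(\hat P_x),\qquad\hat w_x=w_x(\hat J_x).$$

For all data, $\|\hat J_x\|\le C$ and $\|\hat P_x\|\le1$. On the events above,

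$$\operatorname{rank}(J_x^\dagger-\hat J_x)\le j_0,\qquad\operatorname{rank}(P_x-\hat P_x)\le j_0.\tag{16}$$

Moreover, $\hat J$ and $\hat P$ are tame. To see this, write $\chi(X)=\int\tilde\chi(t)e^{itX}dt$ with $\tilde\chi$ a Schwartz function, and differentiate using Duhamel's formula. By (15), $\hat a/D$ and $\hat w/D$ are tame as well.

**Lemma C.2.** *W.h.p., for all $x,x'\in S$ and all unit $u\in\mathbb R^n$:*

*(i) $|\hat a_x|+|\hat w_x|=o(D)$ and $|\hat a_x-\hat a_{x'}|+|\hat w_x-\hat w_{x'}|\le o(D)|x-x'|$;*

*(ii) $\|P_xA_x^uP_x\|_F^2\ge cD$;*

*(iii) $\big|\,\|\hat P_x-\hat P_{x'}\|_F^2-2D(1-\alpha)(1-G(q))\big|\le o(D)|x-x'|^2$, where $q=\langle x,x'\rangle$.*

*Proof.* In each part, we first prove an estimate at fixed points with failure probability $e^{-c_\epsilon D^2}$, for any fixed accuracy $\epsilon$. It then holds on nets of size $e^{O(D)}$, and tameness extends it to all points.

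(i) Fix $x$ and unit vectors $u,v$. Given $J_x$, the variables $\langle u,\hat a_x\rangle$ and $\langle v,\hat w_x\rangle$ are centered Gaussians. Their variances are at most $C\|\hat P_x\|_F^2/D$ and $C\|\hat J_x\|_F^2/D$, and both are bounded by $C$. So each exceeds $\epsilon D$ with probability at most $e^{-c\epsilon^2D^2}$. This gives the first bound.

A function on $\mathbb R$ bounded by $\epsilon$, with second derivative bounded by $C$, has first derivative $O(\sqrt\epsilon)$. Applying this to $\hat a/D$ and $\hat w/D$ along great circles gives the second bound.

(ii) Since $\hat P_xP_x=P_x$, we have $\|\hat P_xA_x^u\hat P_x\|_F^2\ge\|P_xA_x^uP_x\|_F^2$. For fixed $x$ and $u$, the right side is $2p(p-1)/D$ times a chi-squared variable with $m(m+1)/2$ degrees of freedom. It is at least $cD$ except with probability $e^{-cD^2}$.

The function $D^{-1}\|\hat P_xA_x^u\hat P_x\|_F^2$ is $C$-Lipschitz in $(x,u)$, so it is uniformly bounded below. By (16), removing the hats changes the Frobenius norm by at most $C$.

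(iii) Fix $x,x'$ and a $(D-2)$-dimensional subspace orthogonal to both. On this subspace, the rows of $J_x$ and $J_{x'}$ are, after scaling, as in Lemma C.1 with $\tau=q^{p-1}$. The resulting projections $Q_n,Q_n'$ differ from $P_x,P_{x'}$ by rank at most one. Also

$$\|Q_n-Q_n'\|_F^2=2(D-2-n)-2\operatorname{tr}(Q_nQ_n').$$

By (16) and Lemma C.1, the median of $D^{-1}\|\hat P_x-\hat P_{x'}\|_F^2$ is $2(1-\alpha)(1-G(q))+o(1)$, uniformly in $x,x'$.

The map $J\mapsto J^\top\chi(JJ^\top)J$ is globally $C$-Lipschitz in Frobenius norm. Indeed, it is a block of the Lipschitz function $s\mapsto s^2\chi(s^2)$ applied to the symmetric dilation of $J$. Since $J_x$ is a $\sqrt{p/D}$-Lipschitz function of the data, $D^{-1/2}\|\hat P_x-\hat P_{x'}\|_F$ is $C/D$-Lipschitz in the data. Gaussian concentration and the net argument give (iii) with $\epsilon_DD$ on the right side, for some $\epsilon_D\to0$.

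It remains to gain the factor $|x-x'|^2$. Along a unit-speed great circle $x(t)$ starting at $x$, put

$$\phi(t)=D^{-1}\|\hat P_x-\hat P_{x(t)}\|_F^2-2(1-\alpha)(1-G(\cos t)).$$

Then $|\phi|\le\epsilon_D$, $|\phi'''|\le C$ and $\phi(0)=\phi'(0)=0$. Taylor's formula at $t_0=\epsilon_D^{1/3}$ gives $|\phi''(0)|\le Ct_0$. Hence $|\phi(t)|\le Ct_0t^2$ for $0\le t\le t_0$. For $t\ge t_0$, the same bound follows from $|\phi|\le t_0^3$. Finally, spherical distance is at most $\frac\pi2|x-x'|$. ∎

From now on, write $a_x=a_x(P_x)$ and $w_x=w_x(J_x^\dagger)$. By (15), (16) and Lemma C.2(i),

$$\sup_{x\in S}|a_x|=o(D).\tag{17}$$

### C.4 Proof of Lemma 6.2

For each $x\in S$, the map from the data to $f(x)$ is linear and onto. By parametric transversality, $y$ is almost surely a regular value of $f|_S$. This gives $\sigma>0$ on $\Gamma$, and it gives Assumption 3.1 once $\Gamma\ne\emptyset$.

Let $x\notin\Gamma$ be a critical point of $L|_S$, and put $u=(f(x)-y)/|f(x)-y|$. The compression of the spherical Hessian to the range of $P_x$ is

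$$|f(x)-y|\,\big(P_xA_x^uP_x-p\langle u,f(x)\rangle P_x\big).$$

Suppose that it is positive semidefinite. Since $\langle u,f(x)\rangle\ge-|y|$, the matrix $X=P_xA_x^uP_x+p|y|P_x$ is then positive semidefinite too. By (17), $\|X\|_F^2\le\|X\|\operatorname{tr}X=o(D)$. This contradicts Lemma C.2(ii).

So the Hessian has a negative eigenvalue at every critical point outside $\Gamma$. In particular, the global minimizers lie in $\Gamma$, which is therefore nonempty.

By Łojasiewicz's theorem, the gradient flow of the analytic function $L|_S$ converges from every point. The points whose flow converges to a strict saddle form a null set (Lee et al., 2019, applied to the time-one map). Finally, along the gradient flow of $L$ in $\mathbb R^D\setminus\{0\}$, the radius tends to one and the direction follows a time change of the spherical flow. Hence $U$ has full measure. ∎

### C.5 Proof of Lemma 6.3

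Apply (5) with $F(x)=(f(x/|x|)-y,\ |x|-1)$. On $\Gamma$, we have $(\partial F)^\dagger=(J_x^\dagger,\ x)$. The Hessians of the first $n$ components, compressed to $x^\perp$, are $A_x^{e_i}-py_i\Pi_x$. The Hessian of the last is $\Pi_x$. Therefore

$$2b(x)=-mx+\tilde b(x),\qquad\tilde b(x)=-J_x^\dagger(a_x-pm\,y)-P_xw_x.\tag{18}$$

Let $r=x-x'$, and recall that $\kappa\ge c$. Wedin's (1973) inequality states that

$$\|A^\dagger-B^\dagger\|\le3\max(\|A^\dagger\|,\|B^\dagger\|)^2\|A-B\|.$$

For the projections $R_A=A^\dagger A$ and $R_B=B^\dagger B$, we also have

$$R_A-R_B=R_A(I-R_B)-(I-R_A)R_B,\qquad R_A(I-R_B)=A^\dagger(A-B)(I-R_B).$$

These give

$$\|J_x^\dagger-J_{x'}^\dagger\|\le C\kappa^2|r|,\qquad\|P_x-P_{x'}\|\le C\kappa|r|.\tag{19}$$

By (16), the matrices $P-\hat P$ and $J^\dagger-\hat J$, and their differences between two points, have rank at most $2j_0$. Their nuclear norms are thus at most $2j_0$ times their operator norms. Combining (15), (19) and Lemma C.2(i) gives

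$$|a_x-a_{x'}|\le o(D)\kappa|r|,\qquad|w_x|\le o(D)/\sigma(x),\qquad|w_x-w_{x'}|\le o(D)\kappa^2|r|.$$

Insert these bounds, (17) and $m|y|=o(D)$ into (18). We obtain

$$|\tilde b(x)|\le o(D)/\sigma(x),\qquad|\tilde b(x)-\tilde b(x')|\le o(D)\kappa^2|r|.\tag{20}$$

For (7), note that

$$\mathcal A^\rho q=\langle b(x),x'\rangle+\langle b(x'),x\rangle+\rho\big(m-\tfrac12\|P_x-P_{x'}\|_F^2\big).$$

By (16) and Lemma C.2(iii), the last bracket is $D(1-\alpha)G(q)+o(D)$. By (18) and (20), the first two terms sum to $-mq$, up to $o(D)\kappa$. This proves (7).

For (8), the bounds (16) and (19) show that $\|P_x-P_{x'}\|_F$ and $\|\hat P_x-\hat P_{x'}\|_F$ differ by at most $C\kappa|r|$. The second norm is at most $C\sqrt D|r|$, so their squares differ by at most $C\sqrt D\kappa^2|r|^2$. The last term of (4) is $O(\kappa^2)$ by (19). Since $|r|^2=2(1-q)$, equations (4), (18), (20) and Lemma C.2(iii) give

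$$\Big|\lambda(x,x')+m-D(1-\alpha)\frac{1-G(q)}{1-q}\Big|\le o(D)\kappa^2.$$

As $m=(1-\alpha)D+o(D)$, this is (8). ∎

### C.6 Proof of Lemma 6.4

Fix a smooth $\vartheta:(0,\infty)\to[0,1]$ equal to $1$ on $(0,\theta]$ and to $0$ on $[2\theta,\infty)$. Define

$$\psi(s)=-\int_s^\infty t^{-\beta}\vartheta(t)\,dt,\qquad\Theta(J)=\sum_{i=1}^n\psi(\sigma_i(J)),\qquad B(x)=\Theta(J_x).$$

Here the $\sigma_i$ are the singular values, and $J_x=\partial f(x)-pf(x)x^\top$ extends polynomially off $S$. Since $\Theta(J)=\operatorname{tr}\psi(\sqrt{JJ^\top})$, the function $B$ is smooth near $\Gamma$. On $\Gamma$, at most $j_0$ summands are nonzero. In particular, $|B|\le2\theta j_0$ when $\beta=0$.

Fix $x\in\Gamma$ and write $\sigma=\sigma(x)$. Take an orthonormal basis $t_1,\dots,t_m$ of $T_x\Gamma$, and put $E_l=\partial J_x[t_l]$. Then

$$\mathcal AB=\partial\Theta[\mathcal AJ]+\tfrac12\sum_l\partial^2\Theta[E_l,E_l].$$

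**The first-order term.** By (18) and (20),

$$\|\mathcal AJ\|\le C(|b|+D)\le CD+o(D)/\sigma.$$

The gradient of $\Theta$ has nuclear norm at most $j_0\sigma^{-\beta}$. Therefore

$$|\partial\Theta[\mathcal AJ]|\le CD\sigma^{-\beta}+o(D)\sigma^{-1-\beta}.\tag{21}$$

**The second-order term.** Let $J=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition. Put $\psi_i'=\psi'(\sigma_i)$ and $E_{ij}^\pm=\frac12(u_i^\top Ev_j\pm u_j^\top Ev_i)$.

For a path of symmetric matrices $X$ with eigenvalues $\lambda_i$, the Daleckii–Krein formula (Bhatia, 1997, Section V.3) gives, in an eigenbasis,

$$(\operatorname{tr}\phi(X))''=\operatorname{tr}\big(\phi'(X)X''\big)+\sum_{i,j}\frac{\phi'(\lambda_i)-\phi'(\lambda_j)}{\lambda_i-\lambda_j}(X'_{ij})^2.$$

Quotients at equal arguments are read as derivatives. Take $X=(J+tE)(J+tE)^\top$ and $\phi(s)=\psi(\sqrt s)$, so that $X'_{ij}=(\sigma_i+\sigma_j)E^+_{ij}+(\sigma_j-\sigma_i)E^-_{ij}$. The mixed terms cancel, leaving

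$$\partial^2\Theta[E,E]=\sum_i\frac{\psi_i'}{\sigma_i}\big|(I-J^\dagger J)E^\top u_i\big|^2+\sum_{i,j}\frac{\psi_i'-\psi_j'}{\sigma_i-\sigma_j}(E_{ij}^+)^2+\sum_{i,j}\frac{\psi_i'+\psi_j'}{\sigma_i+\sigma_j}(E_{ij}^-)^2.\tag{22}$$

We sum (22) over $E=E_1,\dots,E_m$. The third sum is nonnegative because $\psi'\ge0$.

For the first sum, we have $I-J^\dagger J\succeq P_x$ and $P_xE_l^\top u=P_xA_x^ut_l-p\langle u,y\rangle t_l$. By Lemma C.2(ii), for every unit $u$,

$$\sum_l\big|(I-J^\dagger J)E_l^\top u\big|^2\ge\|P_xA_x^uP_x-p\langle u,y\rangle P_x\|_F^2\ge cD.$$

Keeping only the smallest singular value, the first sum contributes at least $cD\sigma^{-1-\beta}-CD$. The subtracted term covers the case $\sigma>\theta$.

For the second sum, note that $\sum_l(u^\top E_lv)^2\le C$ for unit $u,v$, since this is the squared norm of the tangential gradient of $u^\top J_xv$. There are three kinds of pairs $(i,j)$.

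- Both singular values are at most $2\theta$. There are at most $j_0^2$ such pairs. Each quotient is bounded in absolute value by $\sup_{s\ge\sigma}|\psi''(s)|\le C\sigma^{-1-\beta}$.
- Exactly one is at most $2\theta$. There are at most $2j_0n$ such pairs. Each quotient is bounded in absolute value by $C\sigma^{-\beta}$, because $\vartheta(s)\le C(2\theta-s)$ for $s\le2\theta$.
- Both exceed $2\theta$. The quotient is zero.

So the second sum contributes at least $-C\sigma^{-1-\beta}-CD\sigma^{-\beta}$.

**Conclusion.** Together with (21), these bounds give, for large $D$,

$$\mathcal AB\ge(cD-o(D))\sigma^{-1-\beta}-CD\sigma^{-\beta}-CD\ge\tfrac c2D\sigma^{-1-\beta}-C'D.$$

Taking $B_\beta=2B/c$ completes the proof. ∎
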